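# Feature-Based Dynamic Matching of Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Kanoria, Kumar and Zhang showed that when each arriving customer needs one service provider, the regret of their SOAR policy equals the average of the hindsight regrets of markets of size $1,\dots,n$. We ask what remains of this when each customer needs a team. In our model there are $m$ separate pools of $n$ i.i.d. providers, and each of $n$ i.i.d. customers takes one provider from every pool. The match value is any bounded function of the customer and the whole team.

Serving teams makes the pools dependent, and already for $m=2$ the regret of SOAR can be $\Omega(n)$ times the average hindsight regret. We give a policy that uses a demand simulator and whose regret, on every instance and for every $n$, is at most $O(m^3\log^8 m)$ times this average. It runs in polynomial time for fixed $m$, although the hindsight problem is NP-hard. A polynomial loss in $m$ is unavoidable: for a suitable instance and horizon, every policy loses a factor $\Omega(\sqrt{m/\log m})$. Our main tool is a decoupling inequality that compares adaptively depleted pools with independent samples in the convex order.

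**Keywords:** dynamic matching, matching for teams, simulation-based policies, convex order, hypergraph matching

## 1 Introduction

Many services are delivered by several providers at once. A renovation needs a plumber and an electrician, and an operation needs a surgeon, an anesthetist and a room. The value of such a match depends on how the providers suit one another as well as on how they suit the customer. A platform that assembles teams on demand must therefore keep good *combinations* available for later customers.

For a single provider per customer, Chen et al. [2023] found a very general solution. Their policy SOAR simulates future demand, solves the resulting assignment problem, and follows the solution for the current customer. For all feature distributions and every bounded quality function,
$$\mathrm{Reg}_n(\mathsf{SOAR})=\frac1n\sum_{k=1}^n r^{\mathsf H}_k, \tag{1}$$
where $r_k^{\mathsf H}$ is the regret per match of the hindsight optimum in a market of size $k$. Every offline estimate thus becomes an online guarantee. This leads to our question:

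*When customers need teams, is online regret still controlled, instance by instance, by the average hindsight regret?*

The proof of (1) rests on the fact that SOAR removes a uniformly random provider, so that the remaining supply stays i.i.d. With teams, each pool still loses a uniformly random member, but the members are chosen together. From the second customer on, the remaining market is no longer distributed as any market on the right side of (1).

Two simple remedies fall short. Forming teams at random in advance gives up the value of compatibility between providers. Bounding the sampling error of each pool separately requires continuity, and it ignores that $k$ providers per pool offer $k^m$ teams.

### 1.1 Main Contribution

For $m$ separate pools, i.i.d. features and bounded quality, the answer is yes, at a price that is polynomial in $m$ and depends on nothing else.

(*i*) *A decoupling inequality.* Suppose that teams are removed adaptively from pools of size $N$ until $k$ providers remain in each, and that each member of each team is uniform in its own pool given the past. Theorem 1 shows that the remaining market is at least as good, for every concave objective, as *independent* samples of size $\Omega\big(k/(m\log^8(2N/k))\big)$. The factor $m$ cannot be improved.

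(*ii*) *A guarantee on every instance.* We propose SOAR with Reserves (R-SOAR), which holds providers back in order to restore independence from time to time. Its regret is at most $O(m^3\log^8m)$ times the right side of (1), even when the hindsight optimum is allowed to be fractional (Theorem 2). The absolute constant is large, and we have not tried to optimize it. A by-product is a bound on the matching number of an arbitrary $m$-partite hypergraph (Corollary 2).

(*iii*) *The limits of SOAR and of all policies.* SOAR itself can exceed the right side of (1) by a factor $\Omega(n)$ (Proposition 1). When run with a linear program, it nevertheless has vanishing regret, and it inherits every hindsight rate $n^{-\beta}$ with $\beta<1$ (Theorem 3). No policy has a worst-case factor below $\Omega(\sqrt{m/\log m})$ (Theorem 4).

Table 1: Worst-case ratio, over instances and horizons, of regret to average hindsight regret.

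| | One provider | Teams of $m\ge2$ |
|---|---|---|
| Lower bound for all policies | – | $\Omega(\sqrt{m/\log m})$ |
| SOAR | $1$ [Chen et al., 2023] | unbounded, already for $m=2$ |
| R-SOAR (this work) | – | $O(m^3\log^8m)$ |

### 1.2 Related Literature

**Stochastic Online Matching.** The closest work is Chen et al. [2023], from which we take the model, the benchmark and the basic simulation step. The idea of keeping the free providers uniformly distributed appears earlier in the Fair-Bias algorithm of Gupta et al. [2019]. Later work treats adversarial supply [Yang and Yu, 2026], non-identical demand [Li et al., 2026] and unknown demand [Harada, 2026]. Constant competitive ratios for metric costs are given by Fakcharoenphol et al. [2026] and Fan and Kang [2026]. In all of these papers a customer receives one provider.

**Bundles and Multiway Matching.** Static matching for teams is a multi-marginal transport problem [Carlier and Ekeland, 2010]. Online, a $1/(m+1)$ fraction of the optimal revenue is achievable when products use at most $m$ resources [Ma et al., 2020]. Bounded regret is known in network revenue management [Bumpensanti and Wang, 2020, Vera and Banerjee, 2021] and, under a general position condition, in multiway matching [Kerimov et al., 2024]. Those regret bounds assume finitely many types and have constants that depend on the instance. We know of no earlier analogue of (1) for teams.

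**Hypergraph Matching.** Random greedy matching processes are usually analyzed under regularity or spread conditions [Bennett and Bohman, 2019, Kwan et al., 2024, Keevash, 2026]. Theorem 1 makes no assumption on which teams are used. Lang [2023, Proposition 3.1] obtains almost perfect matchings from fractional matchings in subsets of constant size. Corollary 2 is a quantitative statement of this kind for partite hypergraphs, and it allows subsets of every size. Our shrinking reserves follow the pattern of the vortices used in iterative absorption [Barber et al., 2020].

**Convex Comparison.** Comparing sampling schemes through convex functions goes back to Hoeffding [1963]. Our proof propagates a convex function backward in time, as is done for martingales by Klein et al. [2006]. The additional difficulty here is that the comparison market must consist of whole providers with equal weights.

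### 1.3 Notation

Let $[n]=\{1,\dots,n\}$. A *market of size $k$* is a tuple $R=(R^1,\dots,R^m)$ of $k$-subsets of $[n]$. A *team* in $R$ is an element $\mathbf j\in R^1\times\dots\times R^m$, and $R-\mathbf j$ is the market left after removing it. We write $\mu_R$ for the tuple of uniform distributions on $R^1,\dots,R^m$. An *$\ell$-sample* of $R$ consists of independent, uniformly random $\ell$-subsets of $R^1,\dots,R^m$. Finally, for $x\ge1$,
$$\Lambda(x):=2^{21}\,m\,\log_2^8(2x).$$

### 1.4 Organization

Section 2 gives the model. Section 3 presents the decoupling inequality, our policy and its analysis. Section 4 treats SOAR without reserves and the lower bound, and Section 5 concludes. Deferred proofs are in the appendix.

## 2 Model

There are $m\ge2$ pools. Pool $i$ contains $n$ supply units with features $Y^i_1,\dots,Y^i_n$ drawn i.i.d. from $Q^i$, all visible at the start. Customers $X_1,\dots,X_n$ are drawn i.i.d. from $P$ and arrive one at a time. All these variables are independent, and the feature spaces are arbitrary measurable spaces.

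Each customer must at once be given a team $\mathbf j$ of unused units. The match yields $\varphi(X_t,Y_{\mathbf j})$, where $Y_{\mathbf j}=(Y^1_{j_1},\dots,Y^m_{j_m})$ and $\varphi$ is bounded and measurable. Let $U_n(\pi)$ be the expected quality per match under a policy $\pi$. Our policies use $P$ only through a simulator. Our lower bound also applies to policies that know $P$.

**Benchmark.** Let $U_n^{\mathsf H}$ be the expected quality per match of the best assignment in hindsight. For $m=2$, finding this assignment already contains three-dimensional matching, which is NP-hard [Karp, 1972]. We therefore also use its linear relaxation. For a tuple $b=(b^1,\dots,b^m)$ of distributions on $[n]$, define
$$V(x_1,\dots,x_k;b):=\max_\gamma\sum_{a,\mathbf j}\gamma(a,\mathbf j)\,\varphi(x_a,Y_{\mathbf j}). \tag{2}$$
The maximum is over distributions $\gamma$ on $[k]\times[n]^m$ under which $a$ is uniform and each $j_i$ has law $b^i$.

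For fixed supply features, put
$$v_k(b):=\mathbb E\,V(X_1,\dots,X_k;b),\qquad u_\ell:=\mathbb E\,v_\ell(\mu_T),$$
where $T$ is an $\ell$-sample of the full market. Averaging $u_\ell$ over the supply gives the *fractional hindsight value* $U^{\mathsf F}_\ell$ of an i.i.d. market of size $\ell$. Clearly $U_n(\pi)\le U_n^{\mathsf H}\le U_n^{\mathsf F}$.

**Lemma 1.** *For every realization of the supply, $v_k$ is concave, $v_k\ge v_\ell$ for $k\ge\ell$, and $u_1\le\dots\le u_n$.*

*Proof.* Mixing feasible solutions of (2) gives concavity. Averaging optimal solutions over all $\ell$-subsets of $k$ customers gives $v_k\ge v_\ell$. An $\ell$-sample of a $k$-sample is an $\ell$-sample, so Jensen's inequality gives $u_k\ge u_\ell$. □

Hence $U_\infty:=\lim_k U_k^{\mathsf F}$ exists, and we define
$$\mathrm{Reg}_n(\pi):=U_\infty-U_n(\pi),\qquad r_k:=U_\infty-U_k^{\mathsf F},\qquad r^{\mathsf H}_k:=U_\infty-U_k^{\mathsf H}.$$
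The sequence $r_k$ decreases to zero, and $r_k\le r_k^{\mathsf H}$. Corollary 1 shows that $U_k^{\mathsf H}\to U_\infty$ as well, so this is the benchmark of Chen et al. [2023]. We prove upper bounds in terms of $r_k$ and lower bounds in terms of $r^{\mathsf H}_k$, which is the stronger choice in each case.

## 3 R-SOAR: Algorithmic Principle and Performance Analysis

### 3.1 Insufficiency of SOAR

Algorithm 1 is the step of Chen et al. [2023], with the linear program (2) as the offline solver. By SOAR we mean the policy that applies this step to all unused supply in every period.

> **Algorithm 1: The SOAR step in a market $R$ of size $k$**
>
> 1. Put the current customer at a uniformly random index $A\in[k]$. Fill the other indices with independent simulated customers, giving a list $\hat X_1,\dots,\hat X_k$.
> 2. Compute an optimal $\gamma$ for $V(\hat X_1,\dots,\hat X_k;\mu_R)$, breaking ties without reference to $A$.
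> 3. Assign team $\mathbf j$ with probability $k\gamma(A,\mathbf j)$.

**Lemma 2.** *Given the supply and the past, each member of the team chosen by Algorithm 1 is uniform in its pool $R^i$, and the expected quality is $v_k(\mu_R)$.*

*Proof.* The list is i.i.d. and independent of $A$. Given the list, the index $A$ and the chosen team therefore have joint law $\gamma$. □

With one pool, this lemma yields (1). With two pools, not even an approximate version of (1) holds.

**Proposition 1** (Failure of SOAR). *Let $m=2$. For every $n\ge8$ there is an instance with finitely many types on which*
$$\mathrm{Reg}_n(\mathsf{SOAR})\ \ge\ \frac n{27}\cdot\frac1n\sum_{k=1}^nr_k^{\mathsf H}\ >\ 0.$$
*This holds for every tie-breaking rule, and also if the solver returns an optimal integral assignment.*

In this instance almost all customers slightly prefer two providers with equal features, while rare customers strongly dislike such a team. SOAR removes equal pairs, so the last pair is often equal too. An independently drawn pair almost never is. The proof is in Appendix A.

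### 3.2 A Decoupling Inequality

The dependence between pools does limited harm as long as enough supply remains.

**Definition 1** (Fair removal). A sequence of markets $R_N,R_{N-1},\dots,R_k$, indexed by size, is a *fair removal process* if $R_{s-1}=R_s-\mathbf J_s$ and, given the past, the $i$-th member of $\mathbf J_s$ is uniform on $R^i_s$ for every $i$. The joint law of the members may depend on the past in any way.

**Theorem 1** (Decoupling). *Consider a fair removal process started from a fixed market $R_N$. Let $\ell$ be an integer with $1\le \ell\le k/\Lambda(N/k)$, and let $T$ be an $\ell$-sample of $R_N$. For every real-valued convex function $f$ of $m$ distributions on $[n]$,*
$$\mathbb E f(\mu_{R_k})\le\mathbb Ef(\mu_T).$$

The proof, in Appendix B, interpolates between samples of size $2\ell$ and size $\ell$. The sampled units are paired, and each pair moves all its mass to one member with probability $p$. We show that the dependence created by one removal from a market of size $s$ is paid for by raising $p$ to $p(1+5/s)$. A single halving of the sample therefore pays for a long stretch of the process.

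**Remark 1** (Uniform marginals are not enough). Let $m=2$, let $R^1$ be a random half of $[N]$, and let $R^2$ be its complement. The convex function $f(b)=-\sum_j\min(b^1_j,b^2_j)$ has $f(\mu_R)=0$, whereas $\mathbb Ef(\mu_T)=-\ell/N$ for every $\ell$. So the theorem needs fairness along the process, and not only the law of each remaining pool.

**Remark 2** (The factor $m$ is necessary). Remove the same random index from all pools until $k=N/2$. For $f(b)=-\sum_j\min(\ell\sum_ib^i_j,1)$, the conclusion of Theorem 1 implies $\mathbb E|\bigcup_iT^i|\le k$. This forces $\ell\le(2\ln 2)k/m$.

### 3.3 Policy Description

Theorem 1 weakens as $N/k$ grows, and it says nothing about the last customers. Both problems are solved by restarting. The leftover of *one* pool, placed next to untouched units of the other pools, is again an exactly independent market. R-SOAR uses this observation at a sequence of geometrically decreasing scales. Set
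$$B:=\lceil\Lambda(2m)\rceil,\qquad N_g:=2^gmB,\qquad n_g:=N_g+(m-1)\sum_{h=0}^gN_h\qquad(g\ge0).$$
A *blind step* in a market takes a uniformly random unit from each pool, independently and without looking at the customer.

> **Algorithm 2: SOAR with Reserves (R-SOAR)**
>
> If $n<n_0$, use blind steps throughout. Otherwise let $G$ be the largest index with $n_G\le n$.
>
> 1. Order each pool uniformly at random, independently. The last $n_G-N_G$ units of a pool form its *reserve*, which is drawn from in order.
> 2. **Phase $G+1$.** Apply SOAR steps to the market of all units outside the reserves, until its size is $N_G$.
> 3. **Phases $g=G,\dots,0$.** Each pool now has $N_g$ unused units outside its reserve, called its *leftover*. Form $m$ submarkets of size $N_g$. Submarket $i$ consists of the leftover of pool $i$ and $N_g$ reserve units from each other pool. Serve customers from the submarkets in turn:
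>    - if $g\ge1$, apply SOAR steps to each submarket until its size is $N_g/(2m)$;
>    - if $g=0$, exhaust each submarket by blind steps.

Phase $g\le G$ draws $(m-1)N_g$ units from each reserve. For $g\ge1$ it leaves $m\cdot N_g/(2m)=N_{g-1}$ units in each leftover, so the policy is well defined. It uses $O(n^2)$ simulated customers and solves at most $n$ linear programs, each with at most $n^{m+1}$ variables.

### 3.4 Meta Performance Analysis

**Theorem 2** (Performance of R-SOAR). *Let $L:=4m^2B=O(m^3\log^8m)$. For every $n$, every bounded $\varphi$, every $P$ and every fixed realization of the supply, the $s$-th customer from the end has expected quality at least $u_{\lceil s/L\rceil}$ under R-SOAR. Consequently, with i.i.d. supply,*
$$\mathrm{Reg}_n(\textsf{R-SOAR})\ \le\ \frac1n\sum_{s=1}^nr_{\lceil s/L\rceil}\ \le\ L\cdot\frac1n\sum_{k=1}^{n}r_k. \tag{3}$$

*Proof.* Fix the supply features. If $n<n_0=m^2B$, every customer has expected quality $u_1$, and the claim holds. Assume now that $n\ge n_0$, and regard the market of phase $G+1$ as a submarket too.

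*Every submarket starts as a sample of the full market.* Let $\Pi$ denote the $m$ random orderings. Fix a pool $i$. In each period, record the position in the ordering of the unit taken from pool $i$.

The schedule of submarkets is deterministic. Hence the positions of pool $i$ available in the current submarket are determined by the earlier entries of this record. Given $\Pi$ and the entire past, the next entry is uniform among these positions, by Lemma 2 or by the definition of a blind step. The record of pool $i$ is therefore independent of $\Pi$.

In a phase $g\le G$, submarket $i$ occupies positions in pool $i$ that are a function of this one record. In every other pool it occupies deterministic positions. All its positions are thus jointly independent of $\Pi$, so it is an $N_g$-sample of the full market. The submarket of phase $G+1$ occupies deterministic positions, so it is a sample as well.

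*Quality in phase $g\ge1$.* Consider a step in a submarket of initial size $N$ and current size $k$. Then $k\ge2^{g-1}B$ and $N/k\le2m$. For $g\le G$ this is the stopping rule. For $g=G+1$ it follows from $k\ge N_G$ and
$$N=n-n_G+N_G<n_{G+1}-n_G+N_G=2mN_G.$$
So $\ell:=2^{g-1}$ satisfies $\ell\le k/\Lambda(N/k)$.

Condition on the past at the time the submarket is first used. By Lemma 2 it then follows a fair removal process, and Theorem 1 applies with $f=-v_k$. Averaging over the past, the expected quality of the step is
$$\mathbb E\,v_k(\mu_{R_k})\ \ge\ \mathbb E\,v_k(\mu_T)\ \ge\ \mathbb E\,v_\ell(\mu_T)=u_\ell.$$
Here $T$ is an $\ell$-sample of the initial submarket, and hence of the full market.

*Quality in phase $0$.* Each team is uniform on $[n]^m$ and independent of the customer, so the expected quality is $u_1$.

*Counting.* During phase $g$, the number $s$ of remaining customers satisfies $s\le n_g\le2mN_g=2^{g-1}L$. Thus $\lceil s/L\rceil\le2^{g-1}$ for $g\ge1$, and $\lceil s/L\rceil=1$ for $g=0$. Lemma 1 gives the first claim, and averaging over the supply gives (3). □

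The main consequences of (1) now carry over to teams.

**Corollary 1.** *Fix $m$ and an instance with bounded $\varphi$.*

(a) *R-SOAR has vanishing regret, and $U_n^{\mathsf H}\to U_\infty$.*

(b) *If $r_k^{\mathsf H}=\Theta(k^{-\beta})$ with $0<\beta<1$, its regret is $\Theta(n^{-\beta})$, which is the optimal order. If $r^{\mathsf H}_k=O(1/k)$, its regret is $O(n^{-1}\log n)$.*

(c) *If $\sum_kr_k<\infty$, its total regret $n\,\mathrm{Reg}_n$ is bounded.*

*Proof.* Combine (3) with $r_k\to0$, $r_k\le r_k^{\mathsf H}$, and $\mathrm{Reg}_n(\pi)\ge r_n^{\mathsf H}$ for every policy $\pi$. □

Because Theorem 2 holds for every fixed supply, it has content even when all customers are identical.

**Corollary 2** (Hypergraph matchings). *Let $\mathcal H$ be any $m$-partite $m$-uniform hypergraph with $n$ vertices in each part. Let $k(1-\delta_k)$ be the expected fractional matching number of the subhypergraph induced by a $k$-sample. Then $\mathcal H$ has a matching of size at least*
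$$n-L\sum_{k=1}^{\lceil n/L\rceil}\delta_k.$$

*Proof.* Let $\varphi$ be the indicator that a team is an edge. A fractional matching of a $k$-sample, divided by $k$, extends to a feasible solution of (2) by coupling the unused mass arbitrarily. So $u_k\ge1-\delta_k$. The edges used by R-SOAR form a matching of expected size at least $\sum_s(1-\delta_{\lceil s/L\rceil})$. □

For example, if $\delta_k\le e^{-k/k_0}$ for all $k$, some matching misses at most $Lk_0$ vertices per part. Here $k_0$ may grow with $n$, and no condition on degrees or codegrees is needed.

## 4 Regret Scaling of SOAR and the Price of Teams

### 4.1 Performance Guarantees without Reserves

Theorem 1 also limits how badly SOAR itself can do. Put $r_0:=\sup\varphi-\inf\varphi$.

**Theorem 3.** *On every instance with bounded $\varphi$, SOAR with the solver (2) has vanishing regret and satisfies*
$$\mathrm{Reg}_n(\mathsf{SOAR})\le\frac{\lceil\Lambda(n)\rceil}n\sum_{k=0}^nr_k.$$
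*If $r_0\le K$ and $r_k\le Kk^{-\beta}$ for all $k\ge1$, where $0<\beta<1$, then*
$$\mathrm{Reg}_n(\mathsf{SOAR})\le C_\beta K(m/n)^\beta,$$
*with $C_\beta$ depending only on $\beta$.*

The proof is in Appendix C. Proposition 1 shows that the term $r_0$ cannot be dropped from the first bound. Reserves remove both this term and the logarithmic dependence on $n$.

### 4.2 A Lower Bound for All Policies

**Theorem 4.** *For all sufficiently large $m$ there are a horizon $n=\Theta(\sqrt{m/\log m})$ and an instance with finitely many types on which every online policy $\pi$ satisfies*
$$\mathrm{Reg}_n(\pi)\ \ge\ \frac n4\cdot\frac1n\sum_{k=1}^nr_k^{\mathsf H}\ >\ 0.$$

In the instance, quality depends only on the customer and on the sum of the team's feature vectors. Two units per pool can be split in $2^m$ ways, which is enough to suit any two *known* customers. Online, suiting one customer leaves an imbalance that the later customers may be unable to absorb. The proof is in Appendix D.

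Let $C_m$ be the least constant such that, for every instance with $m$ pools and every $n$, the optimal online regret is at most $C_m\cdot\frac1n\sum_{k\le n}r_k^{\mathsf H}$. Theorems 2 and 4 give
$$\Omega\big(\sqrt{m/\log m}\big)\ \le\ C_m\ \le\ O(m^3\log^8m).$$

## 5 Conclusion and Future Research

The identity (1) fails for teams. The reduction from online to offline matching that it provides survives, with a loss polynomial in the team size.

Three questions remain. The first is the exponent of $C_m$, which we have only placed between $1/2$ and $3$. The second is whether Theorem 1 holds without the logarithm and with a moderate constant. With our constants, R-SOAR differs from blind assignment only in very large markets. The third concerns teams drawn from one common pool, which our results do not cover. There the leftover of the pool is itself no longer a uniform sample, so the restart is unavailable.

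## References

B. Barber, S. Glock, D. Kühn, A. Lo, R. Montgomery, and D. Osthus. Minimalist designs. *Random Structures & Algorithms*, 57(1), 2020.

P. Bennett and T. Bohman. A natural barrier in random greedy hypergraph matching. *Combinatorics, Probability and Computing*, 28(6), 2019.

P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

G. Carlier and I. Ekeland. Matching for teams. *Economic Theory*, 42(2), 2010.

Y. Chen, Y. Kanoria, A. Kumar, and W. Zhang. Feature-based dynamic matching. Extended abstract in *Proceedings of the 24th ACM Conference on Economics and Computation*, 2023.

J. Fakcharoenphol, P. Manurangsi, and P. Vajanopath. $O(1)$-competitive stochastic online metric matching in general metrics. arXiv:2611.39159, 2026.

C. Fan and M. Kang. Constant competitive ratios for stochastic online metric matching. arXiv:2611.40856, 2026.

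A. Gupta, G. Guruganesh, B. Peng, and D. Wajc. Stochastic online metric matching. In *ICALP*, 2019.

T. Harada. Online metric matching with unknown i.i.d. arrivals. arXiv:2611.04275, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

P. Keevash. The terminal leave in random greedy hypergraph matching. arXiv:2610.20414, 2026.

S. Kerimov, I. Ashlagi, and I. Gurvich. Dynamic matching: Characterizing and achieving constant regret. *Management Science*, 70(5), 2024.

T. Klein, Y. Ma, and N. Privault. Convex concentration inequalities and forward-backward stochastic calculus. *Electronic Journal of Probability*, 11, 2006.

M. Kwan, R. Safavi, and Y. Wang. Counting perfect matchings in Dirac hypergraphs. arXiv:2408.09589, 2024.

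R. Lang. Tiling dense hypergraphs. arXiv:2308.12281, 2023.

Y. Li, E. Vitercik, and M. Yang. Smoothed analysis of online metric matching with a single sample: Beyond metric distortion. In *ITCS*, 2026.

Y. Ma, P. Rusmevichientong, M. Sumida, and H. Topaloglu. An approximation algorithm for network revenue management under nonstationary arrivals. *Operations Research*, 68(3), 2020.

M. Yang and S. H. Yu. Online metric matching: Beyond the worst case. *Operations Research*, 74(1), 2026.

# Appendix

## A Proof of Proposition 1

In both pools, features are uniform on $[n]$. Call a team a *twin* if its two features agree. Let $\eta=1/(10n^2)$ and $\epsilon=\eta/n^2$. A customer is *rare* with probability $\eta$ and *common* otherwise. We describe the cost $-\varphi$. A common customer pays $0$ for a twin and $\epsilon$ for any other team. A rare customer pays $1$ for a twin and $0$ for any other team.

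Giving features $(y,y)$ to common customers and $(y,y+1\bmod n)$ to rare ones is a coupling of cost zero. There are finitely many types, so the law of large numbers gives $U_\infty=0$. In particular $r_1^{\mathsf H}>0$.

**Hindsight.** By Hall's theorem, a market of size $k$ can be split into teams without twins unless some feature occurs more than $k$ times among its $2k$ units. This exception has probability at most $n\binom{2k}{k+1}n^{-k-1}\le(4/n)^k$. Hence
$$\sum_{k=1}^nr_k^{\mathsf H}\le n\epsilon+\eta\sum_{k\ge1}(4/n)^k\le\frac{9\eta}n.$$

**SOAR.** With probability at least $0.9$, all real and simulated customers in the first $n-1$ steps are common. Condition on this event, which is independent of the supply and of the last customer.

When $k$ units remain in each pool, let $a_y$ and $b_y$ count the units with feature $y$ in the two pools, and let $M_k=\sum_y\min(a_y,b_y)$. Every optimal solution, fractional or integral, puts mass $\min(a_y,b_y)/k$ on twins with feature $y$. Its other teams use only features that are in surplus in their own pool. So $M_{k-1}=M_k-1$ with probability $M_k/k$, and $M_{k-1}=M_k$ otherwise.

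Thus $M_k/k$ is a martingale, and the last team is a twin with probability
$$\mathbb EM_n/n\ge\big(1-(1-1/n)^n\big)^2>0.39.$$
The last customer is rare with probability $\eta$. Therefore $n\,\mathrm{Reg}_n(\mathsf{SOAR})\ge0.9\cdot0.39\,\eta>\eta/3$, which is at least $n/27$ times the hindsight sum. □

## B Proof of Theorem 1

Fix the convex function $f$. Let $\Phi_\ell(R)$ be the mean of $f(\mu_T)$ over $\ell$-samples $T$ of $R$.

### B.1 Interpolating between two sample sizes

Let $R$ have size $s>2\ell$, and let $p\in[0,1]$. Independently in each pool $i$, list $2\ell$ distinct units $z_1,z_1',\dots,z_\ell,z_\ell'$ uniformly at random. Give each pair an independent *state* $\theta_a$, equal to $0$ with probability $1-p$ and to each of $\pm1$ with probability $p/2$. Set
$$W^i=\frac1\ell\sum_{a=1}^\ell\Big(\frac{1-\theta_a}2\,\delta_{z_a}+\frac{1+\theta_a}2\,\delta_{z_a'}\Big),\qquad F(R,p)=\mathbb Ef(W^1,\dots,W^m).$$
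Then $F(R,0)=\Phi_{2\ell}(R)$ and $F(R,1)=\Phi_\ell(R)$.

The *gap* of pair $a$ in pool $i$ is
$$\Gamma_{i,a}=\tfrac12f|_{\theta_a=1}+\tfrac12f|_{\theta_a=-1}-f|_{\theta_a=0},$$
where everything except this one state is held fixed. It is nonnegative by convexity. Let $\bar\Gamma_i$ be the average gap in pool $i$. Differentiating one pair at a time gives
$$\partial_pF(R,p)=\ell\sum_i\mathbb E\,\bar\Gamma_i\ \ge\ 0. \tag{B.1}$$

Now fix a team $\mathbf j$ in $R$, and put $q=2\ell/s$. Define:

- $\xi_i$, the indicator that $j_i$ is listed;
- $h_i=(1-\xi_i)/(1-q)$;
- $\Gamma_i^*$, the gap of the pair containing $j_i$, or $0$ if $j_i$ is not listed.

A uniform list conditioned to avoid $j_i$ is a uniform list in $R^i\setminus\{j_i\}$. Therefore
$$F(R-\mathbf j,p)=\mathbb E\Big[f(W)\prod_ih_i\Big]. \tag{B.2}$$

### B.2 The interaction of two pools

**Lemma B.1.** *Let $0<p<1$ and $\kappa=\frac{2-p}{2(1-p)}$. For $i\ne i'$, define*
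$$C_{ii'}=\Gamma_i^*\Big(\frac qp\,h_{i'}+\kappa p\,\xi_{i'}\Big)+q\,\bar\Gamma_i\,h_i\,\xi_{i'}.$$
*Conditionally on the lists and states of all pools other than $i$ and $i'$,*
$$\mathbb E\big[(h_i-1)(h_{i'}-1)f(W)\big]\le\mathbb E\big[C_{ii'}+C_{i'i}\big].$$

*Proof.* We first describe a single pool with a distinguished unit $j$. Draw $\ell-1$ pairs with their states, and two more units $z,z'$. All these units are distinct and are chosen uniformly among the units other than $j$. Let $W(\theta)$ be the distribution obtained by adding the pair $(z,j)$ in state $\theta$. Let $W'(\theta)$ be the one obtained by adding $(z,z')$ instead.

For a function $\psi$ of one distribution, define the linear functionals
$$\mathsf I_\theta\psi=\mathbb E\psi(W(\theta)),\qquad\mathsf O_\theta\psi=\mathbb E\psi(W'(\theta)).$$
We have $W(-1)=W'(-1)$, and $z,z'$ are exchangeable. Hence $\mathsf I_{-1}=\mathsf O_{-1}=\mathsf O_1$, and we call this functional $\mathsf Z$. Put
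$$\mathsf A=\tfrac12(\mathsf I_1+\mathsf I_{-1})-\mathsf I_0,\qquad\mathsf A'=\tfrac12(\mathsf O_1+\mathsf O_{-1})-\mathsf O_0.$$
Both are nonnegative on convex functions. Expectation given that $j$ is listed, and expectation given that it is not, are respectively
$$\mathsf I=\mathsf I_0+p\mathsf A,\qquad\mathsf O=\mathsf Z-(1-p)\mathsf A'.$$
On nonnegative functions, $\mathsf I_0\le\mathsf I/(1-p)$ and $\mathsf Z\le\mathsf O/p$. Integrating against $h-1$ is the functional $-q(\mathsf I-\mathsf O)$.

Now let $\psi$ be $f$ regarded as a function of $(W^i,W^{i'})$. The two pools are independent, so the left side of the lemma equals $q^2\big((\mathsf I-\mathsf O)\otimes(\mathsf I-\mathsf O)\big)\psi$. Write $\mathsf I-\mathsf O=\mathsf K+\mathsf G$, where
$$\mathsf K=\mathsf I_0-\mathsf Z,\qquad\mathsf G=p\mathsf A+(1-p)\mathsf A'.$$
With $\mathsf M=\mathsf K+\mathsf G/2$,
$$(\mathsf I-\mathsf O)\otimes(\mathsf I-\mathsf O)=\mathsf K\otimes\mathsf K+\mathsf G\otimes\mathsf M+\mathsf M\otimes\mathsf G.$$

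For the first term, fix the random draws in both pools and write $\psi_{\theta,\theta'}=\psi(W^i(\theta),W^{i'}(\theta'))$. Joint convexity gives $\psi_{0,0}\le\frac12(\psi_{1,-1}+\psi_{-1,1})$. Therefore
$$\begin{aligned}\psi_{0,0}-\psi_{0,-1}-\psi_{-1,0}+\psi_{-1,-1}\ \le\ &\big(\tfrac12\psi_{1,-1}+\tfrac12\psi_{-1,-1}-\psi_{0,-1}\big)\\&+\big(\tfrac12\psi_{-1,1}+\tfrac12\psi_{-1,-1}-\psi_{-1,0}\big).\end{aligned}$$
Applying $\mathsf A$ or $\mathsf G$ to one argument of $\psi$ leaves a nonnegative function of the other. Taking expectations in the last display thus gives
$$(\mathsf K\otimes\mathsf K)\psi\le(\mathsf A\otimes\mathsf Z+\mathsf Z\otimes\mathsf A)\psi\le\tfrac1p(\mathsf A\otimes\mathsf O+\mathsf O\otimes\mathsf A)\psi.$$

For the other two terms, note that $\mathsf M=\frac12(\mathsf I-\mathsf O+\mathsf I_0-\mathsf Z)\le\kappa\mathsf I$ on nonnegative functions. The left side of the lemma is therefore at most
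$$q^2\Big(\tfrac1p\,\mathsf A\otimes\mathsf O+\kappa p\,\mathsf A\otimes\mathsf I+\kappa(1-p)\,\mathsf A'\otimes\mathsf I\Big)\psi,$$
plus the same expression with the pools exchanged. By the definitions of the gaps,
$$q(\mathsf A\otimes\mathsf O)\psi=\mathbb E[\Gamma_i^*h_{i'}],\qquad q^2(\mathsf A\otimes\mathsf I)\psi=\mathbb E[\Gamma_i^*\xi_{i'}],\qquad q(\mathsf A'\otimes\mathsf I)\psi=\mathbb E[\bar\Gamma_ih_i\xi_{i'}].$$
Since $\kappa(1-p)\le1$, the lemma follows. □

### B.3 One removal

**Lemma B.2.** *Let $R$ have size $s$, and let $\mathbf J$ be a random team each of whose members is uniform in its pool. If $0<p\le1/10$ and $2m\ell/s\le p^2/4$, then*
$$\mathbb EF(R-\mathbf J,p)\le F\big(R,\,p(1+5/s)\big).$$

*Proof.* Fix a team $\mathbf j$. Telescoping twice gives
$$\prod_ih_i=1+\sum_i(h_i-1)+\sum_{i<i'}(h_i-1)(h_{i'}-1)\prod_{i''<i}h_{i''}.$$
Averaging this identity over all orderings of the pools, we obtain
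$$\prod_ih_i=1+\sum_i(h_i-1)+\sum_{\{i,i'\}}(h_i-1)(h_{i'}-1)\,w_{ii'}. \tag{B.3}$$
Here $w_{ii'}\ge0$ is the average, over orderings, of the product of $h_{i''}$ over the pools that precede both $i$ and $i'$. It does not depend on pools $i$ and $i'$.

Let $H=(1-q)^{-m}$. Both $w_{ii'}h_i$ and $w_{ii'}h_{i'}$ are at most $H$. We also claim that
$$\sum_{i'\ne i}w_{ii'}\,\xi_{i'}\le2H. \tag{B.4}$$
To see this, let $c=\sum_{i'\ne i}\xi_{i'}$ and take $i'\ne i$ with $\xi_{i'}=1$. The product defining $w_{ii'}$ vanishes unless $i$ or $i'$ precedes the other $c-1$ pools with $\xi=1$. This happens for a fraction $2/(c+1)$ of the orderings. The sum in (B.4) is thus at most $2Hc/(c+1)$.

Insert (B.3) into (B.2), and apply Lemma B.1 to each pair of pools. The last sum in (B.3) contributes at most
$$\sum_i\mathbb E\sum_{i'\ne i}w_{ii'}C_{ii'}\ \le\ H\sum_i\mathbb E\Big[\Gamma_i^*\Big(\frac{mq}p+2\kappa p\Big)+q\bar\Gamma_i\sum_{i'\ne i}\xi_{i'}\Big].$$

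Next, average over $\mathbf j=\mathbf J$ with the lists and states held fixed. Every remaining term involves only one member of the team, and that member is uniform. So $h_i-1$ averages to $0$, $\xi_{i'}$ to $q$, and $\Gamma_i^*$ to $q\bar\Gamma_i$. Using (B.1) and $q=2\ell/s$,
$$\mathbb EF(R-\mathbf J,p)-F(R,p)\le\frac{2H}s\Big(\frac{mq}p+2\kappa p+mq\Big)\partial_pF(R,p).$$
The hypotheses give $mq\le p^2/4\le1/400$, $H\le400/399$ and $2\kappa\le19/9$. The expression in parentheses is at most $p(\frac14+\frac{19}9+\frac1{40})<2.39p$. Hence the right side is at most $4.8\,(p/s)\,\partial_pF(R,p)$.

Finally, let $p\le p'\le p(1+5/s)$. The probability of any vector of states under $p'$, divided by its probability under $p$, is at least
$$\Big(\frac{1-p'}{1-p}\Big)^{m\ell}\ge1-\frac{5pm\ell}{(1-p)s}\ge0.99.$$
The gaps are nonnegative, so (B.1) gives $\partial_pF(R,p')\ge0.99\,\partial_pF(R,p)$. Integrating over $p'$ yields
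$$F\big(R,p(1+5/s)\big)-F(R,p)\ge4.95\,(p/s)\,\partial_pF(R,p),$$
which completes the proof. □

### B.4 Many removals

**Lemma B.3.** *For a fair removal process from size $N$ to size $k$, and an integer $\ell\ge1$ with $800\,m\ell N^{10}\le k^{11}$,*
$$\mathbb E\,\Phi_{2\ell}(R_k)\le\Phi_\ell(R_N).$$

*Proof.* Put $p_s=\frac1{10}(s/N)^5$. For $k<s\le N$ we have $p_{s-1}(1+5/s)\le p_s$ and
$$\frac{2m\ell}s\le\frac1{400}\Big(\frac kN\Big)^{10}\le\frac{p_{s-1}^2}4.$$
Apply Lemma B.2 conditionally on the past, and use that $F$ is nondecreasing in $p$. This gives $\mathbb EF(R_{s-1},p_{s-1})\le\mathbb EF(R_s,p_s)$. Hence
$$\mathbb E\,\Phi_{2\ell}(R_k)\le\mathbb EF(R_k,p_k)\le F(R_N,p_N)\le\Phi_\ell(R_N).\qquad\square$$

*Proof of Theorem 1.* Let $\lambda=\log_2(2N/k)$ and $D=10+\lceil8\log_2\lambda\rceil$. Then $2^D\le2^{11}\lambda^8$, so the hypothesis on $\ell$ gives $800\,m\,2^D\ell\le k$.

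Define $a_0=0$ and $a_t=\lfloor(11a_{t-1}+t)/10\rfloor$. This sequence is nondecreasing, $a_{10}=1$, and $a_t\ge1.1\,a_{t-1}$ for $t>10$. Since $1.1^8>2$, we get $a_D\ge\lambda$. Put
$$k_t=\min(N,2^{a_t}k),\qquad\ell_t=2^{D-t}\ell,$$
so that $k_0=k$ and $k_D=N$.

We check that $800\,m\ell_tk_t^{10}\le k_{t-1}^{11}$ for $1\le t\le D$. We have $800\,m\ell_t\le2^{-t}k$, which settles the case $k_{t-1}=N$. Otherwise $k_{t-1}=2^{a_{t-1}}k$, and the inequality follows from $10a_t-t\le11a_{t-1}$.

Lemma B.3, applied conditionally on the process up to size $k_t$, now gives $\mathbb E\,\Phi_{\ell_{t-1}}(R_{k_{t-1}})\le\mathbb E\,\Phi_{\ell_t}(R_{k_t})$. Jensen's inequality gives $f(\mu_{R_k})\le\Phi_{\ell_0}(R_k)$. Chaining these bounds, we obtain $\mathbb Ef(\mu_{R_k})\le\Phi_\ell(R_N)$. □

## C Proof of Theorem 3

Let $\ell(k)=\lfloor k/\Lambda(n/k)\rfloor$. By Lemma 2, SOAR generates a fair removal process given the supply. Consider the customer who finds $k$ units in each pool. If $\ell(k)\ge1$, Theorem 1 with $f=-v_k$ and Lemma 1 show that this customer has expected quality at least $U^{\mathsf F}_{\ell(k)}$. If $\ell(k)=0$, the loss is at most $r_0$. Therefore
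$$\mathrm{Reg}_n(\mathsf{SOAR})\le\frac1n\sum_{k=1}^nr_{\ell(k)}.$$

For fixed $\epsilon>0$, we have $\ell(k)\to\infty$ uniformly over $k\ge\epsilon n$, and the other terms contribute at most $\epsilon r_0$. So the regret vanishes. The first bound of the theorem follows from $\ell(k)\ge\lfloor k/\lceil\Lambda(n)\rceil\rfloor$ and the monotonicity of $r_k$.

Under the polynomial hypothesis, $r_{\lfloor z\rfloor}\le2Kz^{-\beta}$ for all real $z>0$. Comparing the sum with an integral gives
$$\mathrm{Reg}_n(\mathsf{SOAR})\le2K\Big(\frac{2^{21}m}n\Big)^\beta\int_0^1x^{-\beta}\log_2^{8\beta}(2/x)\,dx,$$
and the integral is finite because $\beta<1$. □

## D Proof of Theorem 4

**The instance.** Let $\tau=\sqrt{12m\ln m}$ and $n=\lfloor m/(8\tau)\rfloor$. Customer types are uniform on $[6n]$. In every pool, features are uniform on $\{-1,1\}^d$. The coordinates $e$ are the three-element subsets of $[6n]$, so $d\le m^{3/2}$.

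Let $S\in\mathbb Z^d$ be the sum of a team's features. The cost $-\varphi$ for a customer of type $x$ is defined as follows.

- The team is *plain* if $\|S\|_\infty\le\tau$. It then costs $1$.
- It is *tailored* if, for some $e\ni x$, we have $|S_e|\ge m/4$ and $|S_{e'}|\le\tau$ for all $e'\ne e$. It then costs $0$.
- Otherwise it is *bad* and costs $2n$.

By Hoeffding's inequality, a sum of $m$ independent $\pm1$-valued variables is more than $\tau$ from its mean with probability at most $2e^{-\tau^2/(2m)}=2m^{-6}$. A union bound over $d$ coordinates gives at most $\delta:=2m^{-9/2}$.

**Hindsight.** A random team is plain with probability at least $1-\delta$. Hence $-1-2n\delta\le U_1^{\mathsf H}\le-1+\delta$.

For $k\ge2$, split the customers into groups of two or three, and give each group the units with the same indices. For each group choose a coordinate $e$ that contains all its types. In every pool, give the group's first customer a unit with the largest $e$-coordinate, breaking ties by index. Deal the other units at random, independently across pools.

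Given the types, each coordinate of each team sum is a sum of $m$ independent signs. In a group of two, the means of $S_e$ are $m/2$ and $-m/2$. In a group of three, they are $3m/4$, $-3m/8$ and $-3m/8$. All other coordinates have mean zero. Since $\tau\le m/8$, each team is tailored with probability at least $1-\delta$.

It follows that $-2n\delta\le U_k^{\mathsf H}\le U_\infty\le0$ for $k\ge2$. For large $m$ we conclude that
$$0<\sum_{k=1}^nr_k^{\mathsf H}\le1+2n^2\delta\le2.$$

**Online policies.** Fix the supply, and let $Z$ be the sum of all $mn$ feature vectors. The $n$ team sums add up to $Z$. We show that every policy has expected total cost at least $n$, using two facts.

1. Given the past and a coordinate $e$ determined by it, with probability at least $1-3n/(6n)=1/2$ no future customer has a type in $e$.
2. If a customer's type is not in $e$, then that customer's team is bad or has $|S_e|\le\tau$.

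Suppose first that $|Z_e|>n\tau$ for some $e$. By the two facts, some team is bad with probability at least $1/2$, so the expected cost is at least $n$.

Suppose instead that $\|Z\|_\infty\le n\tau$. If all teams are plain, the cost is $n$. Otherwise, condition on the history up to the first team that is not plain. If this team is bad, the cost is at least $2n$. If it is tailored through $e$, then with probability at least $1/2$ no later customer has a type in $e$. On that event some later team is bad, since otherwise
$$|Z_e|\ge m/4-(n-1)\tau>n\tau.$$
The conditional expected cost is again at least $n$.

Thus $U_n(\pi)\le-1$, and $\mathrm{Reg}_n(\pi)\ge1-2n\delta\ge1/2$ for large $m$. Together with $\sum_{k\le n}r_k^{\mathsf H}\le2$, this proves the theorem. □
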